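# Spectral Bounds for Diffusion Kernels on Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sided eigenvalue bounds are proved for the Laplacian of the Fisher information metric on every exponential family over a finite set. If the family has dimension $d$, $N$ outcomes and Fisher volume $V$, its $j$th eigenvalue is of order $(j/V)^{2/d}$ once $j$ exceeds a polynomial in $N$. The constants and the polynomial depend only on $d$. No assumption is made on the curvature, the features or the base measure, and the boundary is not smoothed. The metric entropy of these manifolds is also determined in the worst case: at every small scale $\epsilon$, uniformly in $N$, the largest possible covering number is $N^{\lceil d/2\rceil}\epsilon^{-d}$, up to logarithmic factors in $N$. Matching upper and lower bounds follow for the complexity of the associated diffusion kernels.

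**Keywords:** Heat kernel, information geometry, exponential families, metric entropy, hyperplane arrangements.

## 1 Introduction

Lafferty and Lebanon (2004) proposed to learn with the heat kernel of the Fisher information metric. Their analysis rests on eigenvalue estimates of the form

$$c_1(d)\,(j/V)^{2/d}\le\mu_j\le c_2(d)\,(j/V)^{2/d},\tag{1}$$

for which they appeal to Li and Yau (1980). They assume a compact manifold with non-negative Ricci curvature and, for covering numbers, uniformly bounded eigenfunctions. Their main example is the multinomial simplex with its corners rounded off, and they ask about more complex families.

The natural next class consists of the log-linear models, which include maximum entropy models, discrete Markov random fields, and the softmax layer of a language model. Here the geometric hypotheses break down. The manifolds are incomplete, their closures are singular, and the curvature of exponential families admits no universal bound (Cortés Oyarce and Petrache, 2026). As the features vary, the manifold can develop sharp creases and extremely thin regions.

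We show that (1) nevertheless holds on every log-linear model, for both Dirichlet and Neumann boundary conditions, apart from an initial range of indices that is polynomial in the number $N$ of outcomes. We also determine how large these manifolds can be. At most $N^{\lceil d/2\rceil}\epsilon^{-d}$ geodesic balls of radius $\epsilon$ are needed to cover a model, up to logarithmic factors in $N$, and some models need that many.

Earlier results concern special models or depend on algebraic degree. Sharp heat kernel estimates are known on the simplex (Nowak et al., 2021). Gromov (1992) studies the spectra of semi-algebraic sets, and Li and Tian (1995) bound heat kernels on complex projective varieties. The degree of a log-linear model is not controlled by $d$ and $N$, however, and with real features the model need not be algebraic. Through the formula of Edelman and Kostlan (1995), the work of Bürgisser et al. (2019) on random sparse polynomials gives $V=O(N^d)$. Volume alone describes only the limits $j\to\infty$ and $\epsilon\to0$, and does not say when those limits take effect.

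Our substitute for curvature is convexity. The Fisher volume is a sum of log-concave measures, each of which satisfies Poincaré inequalities on convex cells. Counting eigenvalues then reduces to counting cells of a hyperplane arrangement. That count adapts the random sampling method of Clarkson and Shor (1989) and the sign argument in Seidel's (1995) proof of the asymptotic upper bound theorem for polytopes.

Section 2 fixes notation and collects the tools we borrow. Section 3 treats metric entropy, and Section 4 proves the eigenvalue bounds, which are the main result. Section 5 applies them to kernel classes, and Section 6 discusses what remains open.

## 2 Log-Linear Models and Hyperplane Arrangements

### 2.1 Basic Definitions

Let $\ell_j(\theta)=\langle a_j,\theta\rangle+b_j$ for $j\in[N]$, where the vectors $a_j$ affinely span $\mathbb R^d$ and $d\ge1$. The associated *log-linear model* is

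$$p_j(\theta)=u_j(\theta)^2,\qquad u(\theta)=\frac{e^{\ell(\theta)}}{\|e^{\ell(\theta)}\|}.$$

Every minimal exponential family on $N$ outcomes has this form. Its statistical manifold $M$ is $\mathbb R^d$ with the Fisher metric $g=4\sum_jdu_j^2$, and $V$ is its volume. Let $\mathcal P(\epsilon)$ be the largest number of points of $M$ at pairwise geodesic distance at least $\epsilon$. The covering number at radius $\epsilon$ lies between $\mathcal P(2\epsilon)$ and $\mathcal P(\epsilon)$.

The Neumann and Dirichlet Laplacians are defined by the form $\int_M|\nabla f|^2$ on $H^1(M)$ and $H_0^1(M)$, respectively. Write $n_{\rm Neu}(\mu)\ge n_{\rm Dir}(\mu)$ for the largest dimension of a subspace on which the Rayleigh quotient is at most $\mu$. We will show that these numbers are finite. The spectra are therefore discrete, and the numbers count the eigenvalues $\mu_1\le\mu_2\le\cdots$ up to $\mu$.

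Throughout,

$$D=d+1,\qquad h=\lceil d/2\rceil,\qquad L=\log_2(2N).$$

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimension and may change from line to line.

### 2.2 The Cone over a Model

On $\mathbb R^D$, with coordinates $(s,\theta)$, put $x_j=e^{s+\ell_j(\theta)}$ and $r=\|x\|$. The *cone* over $M$ is $\mathbb R^D$ with the metric

$$\sum_jdx_j^2=dr^2+\tfrac14r^2g.$$

Convexity always refers to the coordinates $(s,\theta)$. For instance, $\{r<1\}$ is convex. The annulus $X=\{1/2<r<1\}$ is uniformly bi-Lipschitz to the product $(1/2,1)\times M$, so $\operatorname{vol}X\asymp V$.

Given affine functions $y_j$ on $\mathbb R^m$, and $x_j=e^{y_j}$, we call an index set $S$ a *basis* if the gradients of the $y_j$, $j\in S$, form a basis of $\mathbb R^m$. Then $x_S=(x_j)_{j\in S}$ is a global chart onto the positive orthant. We write $dx_S$ for Lebesgue measure in this chart.

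### 2.3 Tools from Convex and Discrete Geometry

The inequality of Brascamp and Lieb (1976) states that if $e^{-\phi}$ is integrable on an open convex set and $\nabla^2\phi$ is positive-definite, then

$$\min_{a\in\mathbb R}\int(f-a)^2e^{-\phi}\le\int\langle(\nabla^2\phi)^{-1}\nabla f,\nabla f\rangle\,e^{-\phi}.\tag{2}$$

We also use three known combinatorial facts, and indicate how to obtain the forms needed here.

**Lemma 1** *The number of cells of a finite hyperplane arrangement that meet an open convex set $U$ is at most the number of subsets of the hyperplanes, including the empty subset, whose normals are independent and whose intersection meets $U$.*

This follows by induction, since a new hyperplane $H$ adds as many cells as the earlier hyperplanes cut out of $H\cap U$.

**Lemma 2** (Haussler, 1995) *Let $P$ be a finite family of subsets of a probability space, of VC dimension at most $d$. Suppose that pairwise symmetric differences have measure at least $\delta$. Then $|P|$ is at most twice the expected number of distinct traces of $P$ on $m=\lceil8d/\delta\rceil$ independent samples.*

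**Proof** We recall Chazelle's argument; see Matoušek (1999, Chapter 5). Weight each trace by the number of members that produce it. Join traces differing in one sample by an edge carrying the smaller weight. Every subgraph of this graph has a vertex of degree at most $2d$, by Haussler's edge density bound, so the total edge weight is at most $2d|P|$.

Given the first $m-1$ samples, a class of $b$ members is split by the last sample into parts of sizes $b_1,b_2$. We have $E\min(b_1,b_2)\ge E\,b_1b_2/b\ge\delta(b-1)/2$. By symmetry among the samples,

$$\tfrac\delta2\big(|P|-E\,\#\text{classes}\big)\le 2d|P|/m,$$

which gives the claim. ■

**Lemma 3** *For each integer $1\le q\le2N$ there are $O((N/q)^h)$ lists $J\subset[N]$, each of size at most $2q$, such that every set $\{j:\ell_j(\theta)>s\}$ with at most $q$ elements is contained in a list.*

**Proof** For $q\ge N$ take $J=[N]$. Otherwise we use the shallow cutting lemma of Matoušek (1992). Given $N$ hyperplanes in $\mathbb R^D$, it covers the points with at most $q$ hyperplanes above them by $O((N/q)^{\lfloor D/2\rfloor})$ simplices, possibly unbounded, each crossed by at most $q$ hyperplanes.

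Apply this to the graphs of the $\ell_j$. There are finitely many sets to be covered, and each has an open set of witnesses $(\theta,s)$. We may therefore assume general position, and that each set has a witness interior to a simplex. For each such simplex, list the hyperplanes that cross it or lie above it. ■

## 3 The Metric Entropy of Statistical Manifolds

### 3.1 Volumes of Coordinate Projections

Both main theorems depend on the next estimate. Bounding each term by one would give $n^m$, so the lemma saves a square root.

**Lemma 4** *Let $y_1,\dots,y_n$ be affine functions on $\mathbb R^m$, let $x_j=e^{y_j}$, and let $B=\{\|x\|<1\}$. For $T\subset[n]$, let $v(T)$ be the Lebesgue measure of $x_T(B)\subset\mathbb R^T$, with $v(\emptyset)=1$. Then*

$$\sum_{|T|\le m}v(T)\le C_m\,(n\log_22n)^{m/2}.$$

**Proof** We may assume that $B$ is nonempty and, after passing to a quotient, that the gradients span $\mathbb R^m$. Let $R_j$ be independent thresholds with $P(R_j>\rho)=e^{-\rho^2}$ for $\rho\ge0$.

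*Step 1.* Choose a vector $\eta$ outside the span of any $m-1$ gradients. For a basis $S$, write $\eta=\sum_{j\in S}\gamma_j\nabla y_j$, and split $S=S_+\cup S_-$ according to the signs of the $\gamma_j$. Fix $T$ and the values $x_T=\xi$. We claim that

$$\sum_{S:\,S_-=T}\int\prod_{j\in S_+}2x_j\ \exp\Big(-\sum_{j\notin T}x_j^2\Big)\,dx_{S_+}\le1.\tag{3}$$

Consider the point defined by $x_T=\xi$ and $x_j=R_j$ for $j\in S_+$. The term for $S$ is the probability that this point satisfies $x_j<R_j$ for all $j\notin S$. On that event, the point is the unique maximizer of $\langle\eta,\cdot\rangle$ over the polyhedron

$$\{x_T=\xi,\quad x_j\le R_j\text{ for }j\notin T\},\tag{4}$$

and $S_+$ is its set of tight inequalities. The events are thus disjoint, which proves (3). Replacing $\eta$ by $-\eta$ exchanges the roles of $S_+$ and $S_-$.

*Step 2.* Let $I_m$ be the supremum of $\sum_S\int e^{-\|x\|^2}dx_S$ over systems of at most $n$ affine functions on $\mathbb R^m$. Thus $I_0\le1$. The part of the sum where $x_j\le n^{-1/2}$ for some $j\in S$ is at most $\sqrt n\,I_{m-1}$, as one sees by fixing $j$ and $x_j$.

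On the remaining part, restrict to $|S_-|=k$ and put

$$\omega=\prod_{j\in S_+}x_j\Big/\prod_{j\in S_-}x_j.$$

Since $\int_{n^{-1/2}}^\infty e^{-\rho^2}d\rho/\rho\le\log_22n$, inequality (3) bounds the integral of $\omega$ by $(n\log_22n)^k$. Symmetrically, the integral of $1/\omega$ is at most $(n\log_22n)^{m-k}$. The Cauchy–Schwarz inequality now gives

$$I_m\le\sqrt n\,I_{m-1}+(m+1)(n\log_22n)^{m/2}.$$

Hence $I_m\lesssim(n\log_22n)^{m/2}$.

*Step 3.* If the gradients indexed by $T$ are dependent, then $v(T)=0$. Otherwise let $\xi\in x_T(B)$. A fixed point of $B$ over $\xi$ belongs to (4) with probability at least $1/e$. In that case (4), which contains no line, has a vertex determined by some basis $S\supset T$. Therefore

$$\frac1e\le\sum_{S\supset T}\int\prod_{j\in S\setminus T}2x_j\ \exp\Big(-\sum_{j\notin T}x_j^2\Big)\,dx_{S\setminus T}.\tag{5}$$

Integrate over $\xi$, using $\|\xi\|<1$ and $\rho e^{-\rho^2/2}\le1$. This gives $v(T)\lesssim\sum_{S\supset T}\int e^{-\|x\|^2/2}dx_S$. Summing over $T$ and rescaling $x$ by $\sqrt2$ bounds the total by a constant times $I_m$. ■

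Applied to the cone, the lemma gives $V\lesssim(NL)^{D/2}$, because the volume element is at most $\sum_Sdx_S$. In the other direction, take $T=\emptyset$ in (5). The Cauchy–Schwarz inequality and the Cauchy–Binet formula bound its right side by $\int(2r)^De^{-r^2}d\mathrm{vol}\asymp V$. Thus

$$1\lesssim V\lesssim(NL)^{D/2}.\tag{6}$$

### 3.2 An Upper Bound at Every Scale

**Theorem 5** *For every log-linear model and every $0<\epsilon\le1$,*

$$\mathcal P(\epsilon)\lesssim N^{\lceil d/2\rceil}L^{\beta}\,\epsilon^{-d},$$

*where $\beta=1$ for odd $d$ and $\beta=d/2+2$ for even $d$.*

**Proof** Let $P$ be a finite $\epsilon$-separated set. We divide it into classes on which only a short list of outcomes has appreciable probability.

For $\theta\in P$, the set $H(\theta)=\{j:u_j(\theta)>1/N\}$ is nonempty. Let $q$ be the power of two with $q/2<|H(\theta)|\le q$, and choose a list $J\supset H(\theta)$ from Lemma 3. For each $i\in H(\theta)$, put $\theta$ in the class $P(q,J,i,k)$, where $2^{-k-1}<u_i(\theta)\le2^{-k}$. There are at most $L$ values of $k$, and each point is placed in more than $q/2$ classes. Hence

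$$|P|\le\sum_q\frac2q\sum_J\sum_{i\in J}\sum_k|P(q,J,i,k)|.\tag{7}$$

Fix a class, and define $x_j=2^{-k-1}e^{\ell_j-\ell_i}$ on $\mathbb R^d$. On the class we have $1/2\le\|x\|<1$, and $x_j\le1/N$ for $j\notin J$.

Distinct points of the class satisfy $\|x(\theta)-x(\theta')\|_1\ge\epsilon/8$. Indeed, each $x_j$ is monotone along the segment $[\theta,\theta']$. If the inequality failed, the image of the segment would have length less than $\epsilon/8$ and norm at least $1/4$. Since $u=x/\|x\|$, the segment would then have Fisher length less than $\epsilon$.

Consider the space of pairs $(j,\rho)$, with $0<\rho<1$ for $j\in J$ and $0<\rho<1/N$ otherwise. Let $\tau\ge1$ be its total Lebesgue measure. Associate to each point $\theta$ of the class the set $\{(j,\rho):\rho<x_j(\theta)\}$. The symmetric differences of these sets have measure at least $\epsilon/8$. Their VC dimension is at most $d$, because $d+1$ open half-spaces of $\mathbb R^d$ cannot realize all membership patterns.

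Apply Lemma 2 with $m\lesssim\tau/\epsilon$ samples. A sample $(j,\rho)$ with $x_j$ nonconstant defines the hyperplane $\log x_j=\log\rho$. Almost surely, the number of traces is at most the number of cells meeting the convex set $\{\|x_J\|<1\}$. Lemmas 1 and 4, the latter applied to the functions indexed by $J$, give

$$|P(q,J,i,k)|\le2\sum_{|T|\le d}(m/\tau)^{|T|}\,v(T\cap J)\,N^{-|T\setminus J|}\lesssim(q\log_22q)^{d/2}\epsilon^{-d}.$$

Here we used $\sum_{T'\subset[N]}N^{-|T'|}\le e$. Substitution in (7) yields

$$|P|\lesssim N^hL\,\epsilon^{-d}\sum_qq^{d/2-h}(\log_22q)^{d/2},$$

with the sum over powers of two below $2N$. This sum is bounded for odd $d$, and is $O(L^{d/2+1})$ for even $d$. ■

Letting $\epsilon\to0$ on compact subsets shows also that $V\lesssim N^hL^\beta$.

### 3.3 Extremal Families

**Theorem 6** *For every $N\ge d+2$ there is a log-linear model with*

$$\mathcal P(\epsilon)\gtrsim N^{\lceil d/2\rceil}\epsilon^{-d}\quad(0<\epsilon\le c),\qquad n_{\rm Dir}(\mu)\gtrsim N^{\lceil d/2\rceil}\mu^{d/2}\quad(\mu\ge C).$$

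**Proof** The construction is modeled on products of polygons, a classical source of polytopes with many vertices. Let $n=\lfloor(N-1)/h\rfloor\ge2$, and consider

$$f_{l,k}=s_l+kz_l-k^2/2,\qquad l\in[h],\ k\in[n].$$

For odd $d$, fix $s_1=0$. For even $d$, add the function $f_0=0$. In either case these are at most $N$ affine functions of $d$ variables.

Given $(k_1,\dots,k_h)\in[n-1]^h$, set $z_l=k_l+1/2$. The maximum in block $l$ is then attained exactly at $k_l$ and $k_l+1$. Choose the $s_l$ so that all block maxima agree, and equal $f_0$ when it is present. At the resulting point $\theta_S$, the overall maximum is attained on a set $S$ of $d+1$ functions with affinely independent gradients.

Take $\ell=Af$ and $\theta=\theta_S+\eta/A$. As $A\to\infty$, the map $\eta\mapsto u(\theta)$ converges in $C^1$, on compact sets, to the full multinomial family on $S$. Restrict to the unit cube in its log-odds coordinates. For large $A$, this gives $(n-1)^h\asymp N^h$ patches in $M$. Each is uniformly bi-Lipschitz to the unit cube, both for $g$ and for the distance $\|u-u'\|$. Different patches satisfy $\|u-u'\|\ge c$, since their limiting supports differ.

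Geodesic distance is at least $2\|u-u'\|$, so packing each cube proves the first bound. Transplanting the Dirichlet eigenfunctions of each cube proves the second. Finally, splitting an outcome into equally likely copies is an isometry, so the number of outcomes can be made exactly $N$. ■

## 4 Spectral Bounds for the Fisher Laplacian

We now come to the main result.

**Theorem 7** *For every log-linear model and every $\mu\ge N^2$,*

$$cV\mu^{d/2}-C\mathcal E(\mu)\le n_{\rm Dir}(\mu)\le n_{\rm Neu}(\mu)\le CV\mu^{d/2}+C\mathcal E(\mu),\tag{8}$$

*where $\mathcal E(\mu)=L^{3(d+1)/2}N^{(d+3)/2}\mu^{(d-1)/2}$.*

The proof takes place on the cone. No single chart $x_S$ approximates the metric uniformly. We show that a randomly chosen chart does so after its coordinates are rescaled, and that the regions where a given rescaling is valid are described by a bounded number of convex sets.

### 4.1 Choosing Charts

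At a point of the cone, express $dx_j$ in an orthonormal frame as a vector $\zeta_j\in\mathbb R^D$. Then $\sum_j\zeta_j\zeta_j^\top=I$. For a basis $S$ put $\pi_S=\det(\zeta_j)_{j\in S}^2$. By Cauchy–Binet,

$$\sum_S\pi_S=1,\qquad\sum_{S\ni j}\pi_S=|\zeta_j|^2,\qquad dx_S=\sqrt{\pi_S}\,d\mathrm{vol}.$$

This is the volume sampling distribution of Deshpande et al. (2006).

For $l\in S$, let $\lambda_l$ be the length of the coordinate field $\partial/\partial x_l$ of the chart $x_S$. Each $x_j$ is a constant times a monomial $\prod_{l\in S}x_l^{\alpha_{jl}}$ with real exponents. Consequently

$$\lambda_l^2=\sum_j\alpha_{jl}^2\,x_j^2/x_l^2\qquad\text{and}\qquad\frac1{\pi_S}=\sum_{S'}\Big(\frac{dx_{S'}}{dx_S}\Big)^2$$

are positive sums of exponentials of affine functions. *Both are therefore convex.* Also $\lambda_l\ge1$.

Let $A=(4e^{D/2})^D$. A *chart* will now mean a pair $(S,w)$, where each $w_l$, $l\in S$, is a power of two in $[2,8e^{D/2}\sqrt N]$. There are $O(L^D)$ choices of $w$ for each $S$. Write $w_T=\prod_{l\in T}w_l$, and define

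$$U(S,w)=\{r<1,\ \lambda_l<w_l\text{ for all }l\in S\},$$

$$\Gamma(S,w)=U(S,w)\cap\{r\ge1/2,\ \ w_S\sqrt{\pi_S}\le A,\ \ \lambda_l\ge w_l/2\text{ for all }l\in S\}.$$

The set $U$ is open and convex, and $\Gamma$ is obtained from it by removing $D+2$ open convex subsets.

**Lemma 8** *At every point of $X$,*

$$\frac12\le\sum_{S,w}\pi_S\,\mathbf 1_{\Gamma(S,w)}\le1.\tag{9}$$

*At every point of the cone,*

$$\sum_{S,w}\frac{\sqrt{\pi_S}}{w_S}\,\mathbf 1_{U(S,w)}\le2^D.\tag{10}$$

**Proof** For fixed $S$ the sets $\Gamma(S,w)$ are disjoint, which gives the upper bound in (9).

For the lower bound, draw $S$ from $\pi$ and put $\kappa=\prod_{j\in S}|\zeta_j|/\sqrt{\pi_S}$. Then

$$E\kappa^2\le\frac{(\sum_j|\zeta_j|^2)^D}{D!}\le e^D.$$

Moreover, $S$ contains an index with $|\zeta_j|^2<1/(4N)$ with probability at most $1/4$. So with probability at least $1/2$ it contains no such index and $\kappa\le2e^{D/2}$.

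The coordinate fields are dual to the $\zeta_l$, $l\in S$. Hadamard's inequality gives $\lambda_l\le\kappa/|\zeta_l|$ and $\prod_l|\zeta_l|\ge\sqrt{\pi_S}$. Choose dyadic $w_l\in(\lambda_l,2\lambda_l]$. On the event just described, $w_l\le8e^{D/2}\sqrt N$ and $w_S\sqrt{\pi_S}\le(2\kappa)^D\le A$. The point then lies in $\Gamma(S,w)$, proving (9).

Hadamard's inequality for the dual vectors gives $\prod_l\lambda_l\ge\pi_S^{-1/2}$. Thus

$$\sum_w\frac{\mathbf 1_{U(S,w)}}{w_S}\le\frac{2^D}{\prod_l\lambda_l}\le2^D\sqrt{\pi_S},$$

and (10) follows. ■

### 4.2 Subdividing the Charts

Fix $\epsilon\asymp\mu^{-1/2}$, with the constant to be chosen later. In each chart use the coordinates $z_l=w_lx_l$, and lay down a uniformly shifted grid of open cubes of side $\epsilon$. A cube that meets $\Gamma(S,w)$ is *regular* if it is contained in $\Gamma(S,w)$, and *irregular* otherwise. Let $Z$ be the sum of $1/w_S$ over the irregular cubes of all charts.

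**Lemma 9** *If $\mu\ge N^2$, then $EZ\lesssim\sqrt\mu\,\mathcal E(\mu)$.*

**Proof** Fix a chart and an open convex set $W\subset\{r<1\}$. Say that $W$ *cuts* a cube if it meets the cube without containing it. For $T\subset S$, let $F_T$ count the grid flats, obtained by fixing the coordinates in $T$, that meet $W$. Averaging over the shift gives

$$EF_T\le w_T\,\epsilon^{-|T|}v(T),$$

where $v$ is as in Lemma 4 for the cone.

Grid hyperplanes are also hyperplanes in the coordinates $(s,\theta)$. By Lemma 1, at most $\sum_{T\subset S}F_T$ cubes meet $W$.

Each of the $F_S$ grid points in $W$ is the lowest corner of a cube. By convexity, that cube lies in $W$ unless one of its edges joins a corner in $W$ to a corner outside. A grid line carries at most two such edges, and each edge belongs to $2^{D-1}$ cubes. Hence at least $F_S-2^D\sum_{|T|=D-1}F_T$ cubes lie in $W$. The term $F_S$ cancels, so $W$ cuts $O(\sum_{T\subsetneq S}F_T)$ cubes.

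Every irregular cube is cut by one of the $D+3$ convex sets defining $\Gamma(S,w)$. A set $T$ lies in at most $N^{D-|T|}$ bases, and $w_T\le w_S$. Therefore

$$EZ\lesssim L^D\sum_{k=0}^{d}N^{D-k}\epsilon^{-k}\sum_{|T|=k}v(T)\lesssim L^D(NL)^{D/2}N\mu^{d/2},$$

by Lemma 4 and the assumption $N\le\sqrt\mu$. This is the stated bound. ■

The cells need not be convex in the coordinates $z$. The following lemma shows that convexity in logarithmic coordinates suffices.

**Lemma 10** *Let $\Omega\subset\prod_{l=1}^D(\alpha_l,\alpha_l+\epsilon)$, with $\alpha_l\ge0$, and suppose that $\log\Omega$ is open and convex. Then*

$$\min_a\int_\Omega(f-a)^2\,dz\lesssim\epsilon^2\int_\Omega|\nabla_zf|^2\,dz.$$

**Proof** In the coordinates $y=\log z$, the measure $dz$ has a log-affine density. The function $\phi=\epsilon^{-2}\sum_l(z_l-\alpha_l)^2$ has a diagonal Hessian in these coordinates, with entries at least $2z_l^2/\epsilon^2$. Inequality (2) gives the claim for the measure $e^{-\phi}dz$. Since $0\le\phi\le D$, the weight can be removed. ■

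### 4.3 Counting Eigenvalues

**Proof of Theorem 7** *Upper bound.* For each chart, and each of its regular or irregular cubes $Q$, define

$$\rho_Q=\frac{\sqrt{\pi_S}}{w_S}\,\mathbf 1_{Q\cap U(S,w)}.$$

The measure $\rho_Q\,d\mathrm{vol}$ equals $w_S^{-2}dz$ on the convex set $Q\cap U(S,w)$. There the fields $\partial/\partial z_l$ have length at most one. With integrals taken against the volume of the cone, Lemma 10 gives

$$\int F^2\rho_Q\le\frac{(\int F\rho_Q)^2}{\int\rho_Q}+C\epsilon^2\int|\nabla F|^2\rho_Q.$$

By (10), $\sum_Q\rho_Q\le2^D$. On $Q\cap\Gamma(S,w)$ we have $\rho_Q\ge\pi_S/A$, so (9) gives $\sum_Q\rho_Q\ge1/(2A)$ almost everywhere on $X$. For $F$ vanishing outside $X$, summation yields

$$\frac1{2A}\int F^2\le\sum_Q\frac{(\int F\rho_Q)^2}{\int\rho_Q}+C\epsilon^2\int|\nabla F|^2.\tag{11}$$

Take an $n$-dimensional subspace of $H^1(M)$ with Rayleigh quotient at most $\mu$. Tensor it with the functions $\sin(2\pi kr)\mathbf 1_{[1/2,1]}(r)$, for $1\le k\le\sqrt\mu$. The resulting space has dimension $n\lfloor\sqrt\mu\rfloor$ and Rayleigh quotient $O(\mu)$.

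Choose $\epsilon=c/\sqrt\mu$ so small that the last term of (11) is at most half the left side on this space. Summing (11) over an orthonormal basis and applying Bessel's inequality, we obtain

$$n\sqrt\mu\lesssim\sum_Q\frac{\int\rho_Q^2}{\int\rho_Q}.$$

For an irregular cube, the summand is at most $\sup\rho_Q\le1/w_S$. For a regular cube, $\int\rho_Q=\epsilon^D/w_S^2$, so the summand equals $\epsilon^{-D}\int_Q\pi_S$. By (9), the regular cubes contribute at most $\epsilon^{-D}\operatorname{vol}X$ in total. Thus

$$n\sqrt\mu\lesssim V\mu^{D/2}+Z.$$

Taking expectations and using Lemma 9 proves the upper bound.

*Lower bound.* On a regular cube, the matrix of the metric in the coordinates $z$ has diagonal entries at most one. Its determinant is $1/(w_S^2\pi_S)\ge A^{-2}$. It therefore lies between $cI$ and $DI$.

Let $G\subset X$ be the union of the middle thirds of the regular cubes. For a sufficiently small constant $\gamma$, the ball of radius $\gamma\epsilon$ about any point of $G$ lies inside a regular cube. It has volume $O(\epsilon^D)$, and the concentric ball of half the radius supports a test function with Rayleigh quotient $O(\epsilon^{-2})$. A maximal $\gamma\epsilon$-separated subset of $G$ thus provides at least $c\epsilon^{-D}\operatorname{vol}G$ such functions on $X$, with disjoint compact supports.

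Now take $\epsilon=C/\sqrt\mu$ with $C$ large. Comparing $X$ with $(1/2,1)\times M$ and separating variables gives

$$\sqrt\mu\;n_{\rm Dir}(\mu)\gtrsim\epsilon^{-D}\operatorname{vol}G.\tag{12}$$

To estimate this volume, note that the upper bound in (9) implies

$$\mathbf 1_G\ge\sum_{S,w}\pi_S\,\mathbf 1_{\Gamma(S,w)}\,\mathbf 1\{\text{middle third of a regular cube of }(S,w)\}.$$

In each chart, a given point lies in the middle third of its cube with probability $3^{-D}$. Discarding an irregular cube loses at most $\int_Q\pi_S\le\int_Qdx_S\le\epsilon^D/w_S$ from the integral. The lower bound in (9) therefore gives

$$E\operatorname{vol}G\ge\tfrac12\,3^{-D}\operatorname{vol}X-\epsilon^DEZ.$$

Combining this with (12) and Lemma 9 completes the proof. ■

### 4.4 Bounds of Li–Yau Type

Put $\mu_*=CL^{3(d+1)}N^{d+3}$, with $C$ sufficiently large.

**Corollary 11** *The following hold under either boundary condition.*

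1. *Every log-linear model has $n(\mu)\asymp V\mu^{d/2}$ for $\mu\ge\mu_*$. Consequently (1) holds for all $j\ge N^C$.*
2. *For $N\ge d+2$ and $\mu\ge\max(N^3,C)$,*
$$N^{\lceil d/2\rceil}\mu^{d/2}\lesssim\sup_Mn(\mu)\lesssim L^CN^{\lceil d/2\rceil}\mu^{d/2},$$
*where the supremum is over all $d$-dimensional models on $N$ outcomes.*

**Proof** Since $V\gtrsim1$ by (6), the main terms of (8) absorb the remainder when $\mu\ge\mu_*$. Inverting the estimate gives (1) for $j\ge CV\mu_*^{d/2}$, and this threshold is polynomial in $N$ by (6).

For the second statement, $\mu\ge N^3$ implies $\mathcal E(\mu)\le L^CN^{d/2}\mu^{d/2}$. Now apply Theorems 5, 6 and 7. ■

For $d\ge2$, some exceptional range growing with $N$ is unavoidable. Take a one-parameter family of length $\gtrsim N$ from Theorem 6, and form its product with $d-1$ Bernoulli families. The result is a flat box with $O(N)$ outcomes, volume $\gtrsim N$, and first Dirichlet eigenvalue at least $d-1$. The upper bound in (1) thus fails for $j=o(N)$.

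## 5 Covering Numbers and Rademacher Averages

Let $K_t$ be the Dirichlet heat kernel of $M$. The ball of radius $R$ in its reproducing kernel Hilbert space is

$$\mathcal F_R=\{e^{t\Delta/2}\varphi:\|\varphi\|_2\le R\}.$$

Let $\mathcal N(\epsilon,\mathcal F_R)$ be its covering number in the supremum norm on $M$. This dominates the covering number on any sample. The next lemma replaces the assumption of uniformly bounded eigenfunctions.

**Lemma 12** *For every log-linear model and $0<t\le1$, we have $\sup K_t\le(N/t)^C$.*

**Proof** Let $F$ be smooth and compactly supported on the cone, and put $\nu=D/(D-1)$. In any chart $x_S$,

$$|\partial F/\partial x_l|\,dx_S=|dF\wedge dx_{S\setminus l}|\le|\nabla F|\,d\mathrm{vol}.$$

Gagliardo's inequality in that chart gives $\int|F|^\nu dx_S\le\|\nabla F\|_1^\nu$. Summing over the at most $N^D$ bases yields $\|F\|_\nu\le N^d\|\nabla F\|_1$.

Apply this to $F=\chi(r)f^2$, where $\chi$ is a fixed bump function and $f\in C_c^\infty(M)$. We obtain $\|f\|_{2\nu}^2\lesssim N^d\|f\|_2\|f\|_{H^1}$. Hölder's inequality then gives the Nash inequality

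$$\|f\|_2^{2+4/D}\lesssim N^{2d}\,\|f\|_{H^1}^2\,\|f\|_1^{4/D}.$$

Such an inequality implies $K_t\lesssim(N^{2d}/t)^{D/2}$ for $t\le1$ (Carlen et al., 1987). ■

**Theorem 13** *Consider any log-linear model, and let $0<t\le1/\mu_*$. For $0<\epsilon\le R/e$,*

$$\log\mathcal N(\epsilon,\mathcal F_R)\lesssim\frac V{t^{d/2}}\,\log^{\frac{d+2}2}\Big(\frac{NR}{t\epsilon}\Big).$$

*The reverse inequality holds when $R/\epsilon\ge(N/t)^C$. Moreover, for $0<\rho\le1/e$,*

$$\sum_j\min\{\rho,e^{-t\mu_j}\}\asymp\frac{V\rho}{t^{d/2}}\,\log^{\frac d2}\Big(\frac1\rho\Big).$$

**Proof** Write $\Lambda=\log(NR/(t\epsilon))$. By Lemma 12, the operator $e^{t\Delta/4}:L^2\to L^\infty$ has norm at most $A_t=(N/t)^C$. The class $\mathcal F_R$ is the image under this operator of an ellipsoid with semi-axes $Re^{-t\mu_j/4}$.

The axes with $\mu_j>C\Lambda/t$ are shorter than $\epsilon/(2A_t)$. The span of the others has dimension $n=n_{\rm Dir}(C\Lambda/t)$. In it, a ball of radius $R$ is covered by $(1+4RA_t/\epsilon)^n$ balls of radius $\epsilon/(2A_t)$. Hence $\log\mathcal N\lesssim\Lambda n$, and Corollary 11 gives the upper bound.

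Conversely, $\mathcal F_R$ contains an $L^2$ ball of radius $\sqrt{R\epsilon}$ and dimension $n'=n_{\rm Dir}(t^{-1}\log(R/\epsilon))$. Since $\|f\|_2\le\sqrt V\|f\|_\infty$, comparison of volumes gives

$$\log\mathcal N\ge\frac{n'}2\log\frac R{\epsilon V}.$$

When $R/\epsilon\ge(N/t)^C$, the last logarithm is comparable to $\Lambda$, by (6). Corollary 11 gives the lower bound.

Finally, the spectral sum equals $\int_0^\rho n_{\rm Dir}(t^{-1}\log(1/s))\,ds$, and Corollary 11 applies throughout the range of integration. ■

The spectral sum is the square of the Rademacher term of Lafferty and Lebanon (2004), which comes from Mendelson (2003). Theorem 13 thus establishes the rates in their Theorems 4 and 6 for every log-linear model, in the stated ranges, and shows that the rates are sharp for each model. By Theorems 5 and 6, the worst-case coefficient $V$ is $N^{\lceil d/2\rceil}$ up to logarithmic factors.

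## 6 Discussion and Conclusion

Log-linear models can be badly behaved as Riemannian manifolds, yet at high frequencies their eigenvalues are determined, up to constants, by dimension and volume. The frequency at which this begins is polynomial in the number of outcomes, however large or ill-conditioned the features are. The structure responsible is the convexity of the distortion of each monomial chart.

Three limitations remain. First, the constants grow rapidly with $d$, so the results are informative mainly for low-dimensional families over large vocabularies. Second, the powers of $\log N$ in the worst-case bounds have not been optimized. Third, while the entropy bound holds at every scale, the spectral bound requires $\mu$ to be polynomially large in $N$.

In particular, we have not been able to decide whether the Dirichlet eigenvalues satisfy $1+\mu_j\gtrsim(j/V)^{2/d}$ for every $j$. This would follow from a local isoperimetric inequality for Fisher metrics of exponential families with a constant depending only on the dimension.
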